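\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{\textsc{One}}
\newcommand{\All}{\textsc{All}}
\newcommand{\PP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}

\title{Infinitely many local maxima in the all-heads coin game
below $p=\tfrac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $w_{n,p}$ be the optimal winning probability in the all-heads game
with $n$ coins of heads probability $p$. Pfaffelhuber expanded
$w_{n,p}$ to first order in $\delta=\frac12-p>0$, for fixed $n$, and
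found no local maximum of $n\mapsto w_{n,p}$ at that order. We fix $p$
and treat all $n$ at once. For every $p\in(0,\frac12)$ there is a
constant $C(p)$ such that each interval $[n,C(p)n]$ contains a local
maximum. For all sufficiently small $\delta>0$ we determine the shape
of the entire sequence and the form of an optimal strategy. The local
maxima then lie at $N_1<N_2<\cdots$, where
$N_1\sim\log(1/\delta)/(2\delta)$ as $\delta\to0$, and $N_{k+1}/N_k$
tends to a root $\lambda(p)$ of an explicit equation. The first-order
prediction $w_{n,p}<w_{n+1,p}$ first fails at
$\delta\sim(\log n)/(2n)$, which disproves the conjectured order
$n^{-2}$. For arbitrary $p<\frac12$, the same geometric law holds from
some point on, provided that one late maximum is sufficiently isolated.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{A note on authorship and verification.}
This paper was written by an AI system. Its proofs are conventional
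and, unlike those of~\cite{Pf}, have not been machine-checked. The only
earlier results on the game that the proofs use are the first-order
facts \eqref{eq:first}--\eqref{eq:order}, and these enter only in
Section~\ref{sec:near}.

\subsection{The game}

A player holds $n$ coins that land heads independently with
probability $p$; put $q:=1-p$. A round consists of flipping all coins
still in play and then removing one or more of those that show heads.
A round without heads loses the game, and removing the last coin wins
it. We write $w_n=w_{n,p}$ for the winning probability under optimal
play. Throughout, $0<p<\frac12$ and $\delta:=\frac12-p$.

\paragraph{Relation to prior work.}
The game descends from a question of Breitner about dice~\cite{Br}.
Van~Doorn~\cite{vD} studied the coin version in which the expected
number $v_{n,p}$ of heads is maximised, and solved it for
$p\ge\frac12$. For $p<\frac12$ he showed that $v_{n,p}-n$ converges and
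decreases infinitely often; Lemma~\ref{lem:basic} below is the
counterpart for $w_n$. As reported in \cite[Remarks~4.12 and~6.1]{Pf},
he also showed that always removing every head is not optimal for
$p<\frac12$, and conjectured that optimal play is then ``infinitely
complex''.

The closest work is that of Pfaffelhuber~\cite{Pf}. His main results
\cite[Proposition~4.3, Example~4.4, Lemma~4.7, Theorem~4.10]{Pf} say
that, for each fixed $n\ge1$,
\begin{equation}\label{eq:first}
 w_n=\tfrac12-c_n\delta+O(\delta^2)\qquad(\delta\downarrow0),
\end{equation}
where
\begin{equation}\label{eq:order}
 c_1<c_2<c_3=\tfrac{27}{16}<c_6<c_4<c_5,\qquad
 c_5>c_6>\cdots\downarrow L=1.70347\ldots>c_3 .
\end{equation}
To first order, then, $(w_n)$ falls until $n=5$ and rises ever after.
Local maxima were observed numerically in~\cite{Pf} at $p=0.42$ and
$p=0.45$. It was conjectured there that the threshold $\delta_0(n)$
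below which $w_n<w_{n+1}$ decays roughly like $n^{-2}$.

We go beyond this in two ways. First, for \emph{every} $p<\frac12$ we
prove that $(w_n)$ has infinitely many local maxima, at least a
constant times $\log n$ of them up to a large $n$
(Theorem~\ref{thm:all}). So the first-order shape does not describe
the whole sequence for any fixed $p$. Second, for all sufficiently
small $\delta$ we give a description that is valid for all $n$
simultaneously (Theorem~\ref{thm:near}). It shows that the order
$\log n$ is sharp for these $p$, and it yields an optimal strategy, an
expansion to all orders that is uniform in $n$, and
$\delta_0(n)\sim(\log n)/(2n)$.

\subsection{The Bellman equation}

Let $T_n\sim\mathrm{Bin}(n,q)$ be the number of tails in a round and
$P_n(j):=\PP(T_n=j)$. After $j<n$ tails the player may keep any number
$m\in\{j,\dots,n-1\}$ of coins. Hence, as in
\cite[Definition~1.1]{Pf},
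\begin{equation}\label{eq:bellman}
 w_0=1,\qquad w_n=\sum_{j=0}^{n-1}P_n(j)\max_{j\le m<n}w_m .
\end{equation}
We shall measure probabilities in units of $q^n$, the chance of losing
at once. Put
\[
 a:=\frac pq,\qquad r:=1-a,\qquad
 \chi_j(n):=\frac{P_n(j)}{q^n}=\binom nj a^{n-j},\qquad
 \psi_J(n):=\sum_{j=0}^J\chi_j(n).
\]
A \emph{local maximum} is a run of one or more equal terms of $(w_n)$
whose two neighbours are both smaller. An index $n\ge1$ is a
\emph{record} if $w_n\ge w_m$ for all $m>n$.

\subsection{Strategies \One{} and \All}

After $j\ge1$ tails, strategy \One{} keeps $n-1$ coins and strategy
\All{} keeps $j$. The value of \All{} is the polynomial $b_n$ given by
$b_0=1$ and $b_n=\sum_{j<n}P_n(j)b_j$. It is the probability that the
values of $n$ independent geometric waiting times form an initial
segment of the positive integers. Such gap-free samples were studied by
Hitczenko and Knopfmacher~\cite{HK}; see also~\cite{GH}. We borrow a
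standard device for recursions of this kind, namely passing to the
Poisson transform and extracting a function periodic in $\log z$
(cf.~\cite{JS}). What we need in addition is a quantitative proof that
this function is not constant, for arbitrary initial values.

\subsection{Outline}

Section~\ref{sec:all} produces local maxima for every $p<\frac12$.
Section~\ref{sec:ladder} shows that one late isolated maximum forces an
infinite geometric sequence of them. Section~\ref{sec:near} finds such
a maximum when $\delta$ is small and draws the consequences.
Section~\ref{sec:discussion} lists what remains open.

\section{Every unfavourable coin: \texorpdfstring{$0<p<\frac12$}{0<p<1/2}}
\label{sec:all}

\begin{theorem}\label{thm:all}
For every $p\in(0,\frac12)$ there is $C=C(p)$ such that for each
$n\ge1$ there are indices $n\le i<k<l\le Cn$ with $w_i<w_k>w_l$. In
particular, every interval $[n,Cn]$ contains a local maximum.
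\end{theorem}

With $l+1$ coins and $i$ tails, the moves of \One{} and of \All{} are
then both strictly suboptimal. In this section all constants may depend
on $p$.

\subsection{Descents}

\begin{lemma}\label{lem:basic}
Put $w_*:=\prod_{m\ge1}(1-q^m)>0$.
\begin{enumerate}[\rm(i)]
\item We have $w_n\ge w_*$, and $w_m\ge w_n-q^{n+1}/p$ for $m\ge n$.
 The limit $W=W(p):=\lim_n w_n$ exists.
\item If $J<n$ and $w_m\le w_{n-1}$ for $J<m<n$, then
 $w_n-w_{n-1}\le q^n(\psi_J(n)-w_*)$.
\item There is an integer $C$ such that $(w_m)$ is not non-decreasing
 on $\{n,\dots,Cn\}$ for any $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each maximum in \eqref{eq:bellman} is at least $w_{n-1}$, so
$w_n\ge(1-q^n)w_{n-1}\ge w_{n-1}-q^n$. In particular
$w_n/\prod_{m=1}^n(1-q^m)$ is non-decreasing and bounded. This gives
(i). In (ii), the maxima with $j>J$ equal $w_{n-1}$ and the others are
at most $w_{n-1}+1$. Part (iii) follows from (ii), because
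$\psi_n(Cn)\le(eCa^{C-1})^n<w_*$ when $C$ is large.
\end{proof}

\subsection{Ascents}

For $\Re z>0$ define
\[
 G(z):=\prod_{i\ge1}\bigl(1-e^{-pz/q^i}\bigr)^{-1}
      =\sum_{\alpha}\gamma_\alpha e^{-\alpha z}.
\]
Here $\gamma_\alpha$ counts the representations
$\alpha=\sum_{i\ge1}k_ip/q^i$ with integers $k_i\ge0$. The finite sum
\[
 E(z):=\sum_{\alpha<1}\gamma_\alpha e^{(1-\alpha)z}
\]
is entire. On each half-plane $\Re z\ge\varepsilon>0$, the functions
$G$, $1/G$ and $e^zG(z)-E(z)$ are bounded. Moreover,
\begin{equation}\label{eq:G}
 G(z)=(1-e^{-pz})\,G(qz).
\end{equation}

\begin{lemma}\label{lem:residual}
The function $\rho(z):=E(z)-(e^{pz}-1)E(qz)$ is a finite linear
combination, with positive integer coefficients, of exponentials
$e^{yz}$ with $0<y\le p$. At least one of the exponents, say $y_0$,
satisfies $y_0<p$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $\gamma_\beta=\gamma_{\beta/q}-\gamma_{(\beta-p)/q}$
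for all real $\beta$. The coefficient of $e^{(1-\beta)z}$ in $\rho$ is
therefore
\[
 \bigl(\gamma_\beta+\gamma_{(\beta-p)/q}\bigr)\mathbf 1_{\beta<1}
 -\gamma_{\beta/q}\mathbf 1_{\beta<q}
 =\gamma_{\beta/q}\mathbf 1_{q\le\beta<1}.
\]
Since $1/q=1+a$, it remains to find $\alpha\in(1,1+a)$ with
$\gamma_\alpha>0$. If $1/a$ is not an integer, take
$\alpha=\lceil1/a\rceil a$. Otherwise take
$\alpha=p/q^2+(1/a-1)a=1+a^2$, and recall that $a<1$.
\end{proof}

\begin{proposition}\label{prop:ascent}
There is an integer $C$ such that $(w_m)$ is not non-increasing on
$\{n,\dots,Cn\}$ for any $n\ge1$.
\end{proposition}

\begin{proof}
It suffices to treat large $n$, since $C$ can then be enlarged. Put
$\eta:=y_0(p-y_0)>0$ and $s:=e^{-20}\eta^2/2$. Implied constants below
depend only on $p$.

Suppose that $(w_m)$ is non-increasing on $\{n,\dots,M\}$, where
$M\ge4n$, and let $\omega:=w_M$. Define
\[
 x_j:=\max_{j\le m\le n}w_m\quad(0\le j\le n),\qquad
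 x_m:=\sum_{j<m}P_m(j)x_j\quad(m>n).
\]
Then $0\le x_m\le1$ for all $m$, and \eqref{eq:bellman} gives $x_m=w_m$
for $n\le m\le M$. By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:flat}
 0\le x_j-\omega\le q^{j+1}/p\qquad(0\le j\le M).
\end{equation}
The entire function $X(z):=\sum_m x_mz^m/m!$ satisfies
\begin{equation}\label{eq:X}
 X(z)=(e^{pz}-1)X(qz)+Q(z),
\end{equation}
where $Q(z)=\sum_{m\le n}Q_mz^m/m!$ with $|Q_m|\le1$. Thus
$|Q(z)|\le s^{-n}e^{s|z|}$.

\emph{Step 1 (a bound in the whole plane).}
Let $k\ge0$ be minimal with $q^k|z|\le1$, and iterate \eqref{eq:X} $k$
times. We have $|e^{pz}-1|\le2e^{p(\Re z)^+}$ and
$\sum_{i\ge0}pq^i=1$, and $2^k$ grows polynomially in $|z|$. Hence
\begin{equation}\label{eq:plane}
 |X(z)|\le2^ke^{(\Re z)^+}\bigl(e+s^{-n}e^{s|z|}\bigr)
 =O\bigl(s^{-n}e^{2s|z|+(\Re z)^+}\bigr).
\end{equation}

\emph{Step 2 (the periodic function is nearly constant).}
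For $\Re z>0$ let $Y(z):=e^{-z}X(z)/G(z)$. By \eqref{eq:G} and
\eqref{eq:X},
\[
 Y(z)-Y(qz)=e^{-z}Q(z)/G(z).
\]
So $\Pi(z):=\lim_kY(z/q^k)$ exists, is holomorphic for $\Re z>0$, and
satisfies $\Pi(qz)=\Pi(z)$. In the sector
$S:=\{z\ne0:\Re z\ge2s|z|\}$, summing the differences gives
\begin{equation}\label{eq:PiY}
 \Pi(z)-Y(z)=O\bigl(s^{-n}e^{s|z|-\Re z}\bigr)\qquad(|z|\ge1).
\end{equation}
Using this for $1\le|z|\le1/q$, and then periodicity, we get
$\Pi=O(s^{-n})$ on $S$.

For real $z\in[qM/2,M/2]$, averaging \eqref{eq:flat} against the
Poisson distribution gives
\[
 |e^{-z}X(z)-\omega|\le e^{-pz}/p+\PP(\mathrm{Poi}(z)>M)=O(e^{-cM})
\]
for some $c=c(p)>0$. Also $1/G(z)=1+O(e^{-az})$. By \eqref{eq:PiY} and
periodicity, and after decreasing $c$, we have
$\Pi-\omega=O(s^{-n}e^{-cM})$ on the whole positive axis. Apply
Hadamard's three-lines theorem in the variable $\log z$ to each half
of $S$. It yields $c'=c'(p)>0$ with
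\begin{equation}\label{eq:Pi}
 \Pi(z)-\omega=O\bigl(s^{-n}e^{-c'M}\bigr)\qquad(\Re z\ge3s|z|>0).
\end{equation}

\emph{Step 3 (the remainder grows slowly).}
We claim that $Z:=X-\omega E$ satisfies
\begin{equation}\label{eq:Z}
 Z(z)=O\bigl(s^{-n}e^{5s|z|}\bigr)\qquad(|z|\le c'M).
\end{equation}
This is clear for $|z|\le1$. For $\Re z\le3s|z|$ it follows from
\eqref{eq:plane} and $E(z)=O(e^{(\Re z)^+})$. In the remaining region
write
\[
 Z=\omega\,(e^zG-E)+e^zG\,(Y-\Pi)+e^zG\,(\Pi-\omega)
\]
and use \eqref{eq:PiY} and \eqref{eq:Pi}.

\emph{Step 4 (contradiction).}
Assume that $c'M\ge4n/s$. By \eqref{eq:X},
\begin{equation}\label{eq:split}
 \omega\rho(z)=Z_1(z)+e^{pz}Z_2(z),
\end{equation}
where $Z_1(z):=Q(z)-Z(z)-Z(qz)$ and $Z_2(z):=Z(qz)$ both obey
\eqref{eq:Z}. Cauchy's estimate on the circle $|z|=4n/s$ gives
$Z_i^{(k)}(0)=O(s^{k-n}e^{20n})$ for $k\le4n$.

Let $D=d/dz$. Apply $D^{2n}(p-D)^{2n}$ to \eqref{eq:split} and evaluate
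at $0$. By Lemma~\ref{lem:residual}, the left side is at least
$w_*\eta^{2n}$. The right side equals
\[
 D^{2n}(p-D)^{2n}Z_1(0)+D^{2n}(p+D)^{2n}Z_2(0)
 =O\bigl(s^n(p+s)^{2n}e^{20n}\bigr)=O\bigl(2^{-n}\eta^{2n}\bigr).
\]
This is impossible for large $n$. Hence $M<4n/(sc')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $C$ serve in both Lemma~\ref{lem:basic}(iii) and
Proposition~\ref{prop:ascent}. Choose $n\le i<Cn$ with $w_i<w_{i+1}$,
and $Cn<l\le C^2n$ with $w_{l-1}>w_l$. Let $k$ maximise $w$ on
$\{i,\dots,l\}$. The theorem follows with the constant $C^2$.
\end{proof}

\section{Isolated peaks: the ladder law}\label{sec:ladder}

\subsection{The growth constant}

For $x>1$ put
\begin{equation}\label{eq:h}
 h(x):=x\log x-(x-1)\log(x-1)+(x-1)\log a+\frac{\log q}{q}.
\end{equation}

\begin{lemma}\label{lem:h}
The function $h$ has a unique zero $\lambda=\lambda(p)$ in
$(1/r,\infty)$, and $(1+p^2)/r\le\lambda\le4/r^2$. For $0<u\le p^2/2$,
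\[
 h\ge p^2u/3\ \text{ on }[1/q+u,\ \lambda-u/r],\qquad
 h\le-p^2u/3\ \text{ on }[\lambda+u/r,\ \infty).
\]
\end{lemma}

\begin{proof}
Since $h'(x)=\log(ax/(x-1))$, the function $h$ is strictly concave with
its maximum at $1/r$. We have $h(1/q)=0$ and $h'(1/q)=\log(1/q)\ge p$,
while $|h''|\le1/p$ on $[1/q,\infty)$. Hence $h(1/q+u)\ge pu/2$ for
$0\le u\le p^2$, and so $h(1/r)\ge p^3/2$. On the other hand,
$h(x)\le1+\log x-r(x-1)$. Thus $\lambda$ exists and is unique, and
$r\lambda\le2+\log\lambda\le2\sqrt\lambda$.

For $x\ge1/r$ we have
\[
 r-\frac1x\le-h'(x)\le\frac{r(rx-1)}a .
\]
Integrating the upper bound gives $p^3/2\le(r\lambda-1)^2/(2a)$, whence
$r\lambda\ge1+p^2$. The lower bound gives $-h'(x)\ge rp^2/3$ whenever
$rx\ge1+p^2/2$. The remaining claims follow from this and concavity.
\end{proof}

\begin{definition}\label{def:ladder}
We say that $p$ obeys the \emph{ladder law} if there are integers
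$N_1<m_1<N_2<m_2<\cdots$ with $m_k<N_k+2+1/p$ such that, for all $k$,
\begin{gather}
 w_{N_k}\ge w_{N_k+1}>\dots>w_{m_k}\le w_{m_k+1}<\dots<w_{N_{k+1}}<w_{N_k},
 \label{eq:shape}\\
 N_{k+1}=\lambda N_k+O(\sqrt{N_k}),\qquad
 w_{N_k}-W=q^{N_k/q}e^{O(\sqrt{N_k})}.\label{eq:growth}
\end{gather}
\end{definition}

So each maximum is followed by a descent of bounded length, and then by
a long ascent that stops just short of the previous height.

\subsection{The gap below a peak and its recursion}

Call $N\ge1$ a \emph{peak} if $w_{N-1}<w_N\ge w_{N+1}$. Let $J=J(N)$ be
the largest $j<N$ with $w_j>w_N$; it exists because $w_0=1>w_N$. The
peak is \emph{isolated} if
\[
 rN\ge J+\sqrt J+1 .
\]
For $n\ge N$ define
\[
 g_n:=w_N-w_n,\qquad
 f(n):=w_N-\sum_{j=0}^J\chi_j(n)\Bigl(\max_{j\le i\le N}w_i-w_N\Bigr).
\]

\begin{lemma}\label{lem:gap}
Let $N$ be an isolated peak. On $n\ge N+1$ the function $f$ is
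increasing and concave with values in $[0,1]$, and
$f(N+2)\ge w_*/(N+2)$. For all $n>N$,
\begin{equation}\label{eq:gap}
 g_n=q^nf(n)+\sum_{j=N+1}^{n-1}P_n(j)\min_{j\le i<n}g_i .
\end{equation}
In particular $g_n>0$ for $n\ge N+2$, and $N$ is a record.
\end{lemma}

\begin{proof}
Fix $j\le J$ and $n>N$. Then $\chi_j(n)=(1-\varepsilon_n)\chi_j(n-1)$,
where $\varepsilon_n:=(rn-j)/(n-j)\ge1/n$. Since $rn-j\ge\sqrt j$,
\[
 \varepsilon_{n+1}-\varepsilon_n=\frac{aj}{(n-j)(n+1-j)}
 \le\varepsilon_n\varepsilon_{n+1}.
\]
This says that the decrements $\varepsilon_n\chi_j(n-1)$ do not
increase. So $\chi_j$ is decreasing and convex, and $f$ is increasing
and concave.

If $g_i\ge0$ for $N<i<n$, then for $j\le N$ the maximum in
\eqref{eq:bellman} may be restricted to indices at most $N$.
Subtracting \eqref{eq:bellman} from $w_N$ then gives \eqref{eq:gap}.
For $n=N+1$ this shows $f(N+1)\ge0$. Hence
\[
 w_N-f(N+2)\le\Bigl(1-\frac1{N+2}\Bigr)\bigl(w_N-f(N+1)\bigr)
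 \le\Bigl(1-\frac1{N+2}\Bigr)w_N .
\]
Now \eqref{eq:gap} and $g_n>0$ follow for all $n\ge N+2$ by induction.
\end{proof}

\subsection{From one peak to the next}

The constants in the next result stay bounded as $p\uparrow\frac12$.
Section~\ref{sec:near} depends on this.

\begin{proposition}\label{prop:step}
Fix $p_0\in(0,\frac12)$. There is $N_0=N_0(p_0)$ such that the
following holds for every $p\in[p_0,\frac12)$ and every isolated peak
$N\ge N_0$. There are an isolated peak $N'$ and an integer $m$ with
$N<m<N+2+1/p$ such that
\begin{gather*}
 w_N\ge w_{N+1}>\dots>w_m\le w_{m+1}<\dots<w_{N'}<w_N,\\
 N'=\lambda N+O(\sqrt N/r),\qquad w_N-w_{N'}=q^{N/q}e^{O(\sqrt N)}.
\end{gather*}
The implied constants depend only on $p_0$. If $p\ge\frac25$, then
$m\le N+3$.
\end{proposition}

\begin{proof}
All constants depend only on $p_0$, and $o(1)$ refers to $N\to\infty$,
uniformly in $p$. Note that $w_*$ is bounded below in terms of $p_0$.
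Put
\[
 \beta_n:=\PP(T_n\le N),\qquad \pi_n:=\PP(N+1<T_n<n),\qquad
 \underline g_n:=\min_{N+2\le i\le n}g_i .
\]
Equation \eqref{eq:gap} gives $g_n\ge q^nf(n)$, as well as
\begin{align}
 g_n&\le q^nf(n)+(1-\beta_n)\,g_{n-1} &&(n\ge N+1),\label{eq:U}\\
 g_n&\ge q^nf(n)+\pi_n\,\underline g_{n-1} &&(n\ge N+3).\label{eq:Lo}
\end{align}
As $\beta_n=q^n\psi_N(n)$, inequality \eqref{eq:U} shows that
\begin{equation}\label{eq:test}
 \psi_N(n)\,g_{n-1}>f(n)\quad\Longrightarrow\quad g_n<g_{n-1}.
\end{equation}

\emph{Step 1 (size of the gap).}
We show that, for a constant $C_0$,
\begin{equation}\label{eq:size}
 q^{N/q}e^{-C_0\sqrt N}\le g_n\le q^{\min(n,N/q)}e^{C_0\sqrt N}
 \qquad(n\ge N+2).
\end{equation}
Let $n_-:=\lfloor N/q-3\sqrt N\rfloor$. For $N<n\le n_-$, Chebyshev's
inequality gives $1-\beta_n\le\frac29<q/2$. So \eqref{eq:U} yields
$g_n\le2q^n$ by induction. Beyond $n_-$ we have $g_n\le g_{n-1}+q^n$,
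so $g_n=O(q^{n_-})$. This proves the upper bound.

Let $n_+:=\lceil N/q+24\sqrt N\rceil$. Then
$\underline g_{n_+}\ge q^{n_+}w_*/(N+2)$, and \eqref{eq:Lo} gives
$\underline g_n\ge\pi_n\underline g_{n-1}$. For $n=N/q+t>n_+$,
Hoeffding's inequality gives
\[
 1-\pi_n\le q^n+e^{-2(qt-1)^2/n}\le q^n+e^{-t/(24\sqrt N)}\le\tfrac12 .
\]
Therefore $\prod_{n>n_+}\pi_n\ge e^{-O(\sqrt N)}$, and the lower bound
follows.

\emph{Step 2 (the short descent).}
For $t\ge2$ let $R_t:=f(N+t)/f(N+t-1)$, allowing $R_2=\infty$.
Concavity gives $R_{t+1}\le2-1/R_t$. Hence
\begin{equation}\label{eq:R}
 R_t\le\frac{t-1}{t-2}\quad(t\ge3),\qquad
 qR_t\le1-p^2\quad(t\ge2+1/p).
\end{equation}
Fix an integer $t_0\ge3+1/p_0$ with $(t_0-1)(1-p_0)^{t_0-2}\le\frac12$.
For $1\le t\le t_0+1$ we have $\beta_{N+t}=1-o(1)$. Since $f$ is
increasing, \eqref{eq:U} and induction give
\[
 g_{N+t}=(1+o(1))\,q^{N+t}f(N+t)\qquad(1\le t\le t_0+1).
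\]
Suppose $g_{N+t}\le g_{N+t-1}$ for some $2\le t\le t_0$. Then
$qR_t\le1+o(1)$, so
\[
 qR_{t+1}\le q(2-q)+o(1)=1-p^2+o(1),
\]
and therefore $g_{N+t+1}<g_{N+t}$.

Let $m>N$ be minimal with $g_{m+1}\le g_m$. By \eqref{eq:R},
$m<N+2+1/p$. If $p\ge\frac25$, then $qR_4\le\frac9{10}$ and so
$m\le N+3$. We have shown that $g$ decreases strictly from $m+1$ to
$N+t_0$. By \eqref{eq:R} we also have $f(N+t_0)\le(t_0-1)f(N+2)$, so
$g_{N+t_0}<g_{N+2}$. Thus $\underline g_n=g_n$ at $n=N+t_0$, and this
equality persists as long as $g$ keeps decreasing.

\emph{Step 3 (the ascent up to about $N/q$).}
Put $K:=3(C_0+1)/p_0^2$. We prove the hypothesis of \eqref{eq:test} by
induction for $N+t_0<n\le N/q+K\sqrt N$. At $n=N+t_0+1$,
\[
 \frac{\psi_N(n)g_{n-1}}{f(n)}\ge\frac{\beta_n}{qR_{t_0+1}}>1 .
\]
If the hypothesis holds up to $n$, then
$\underline g_{n-1}=g_{n-1}>q^nf(n)/\beta_n$. By \eqref{eq:Lo},
\[
 \frac{\psi_N(n+1)g_n}{f(n+1)}
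 \ge\frac{\beta_{n+1}}{\beta_n}\cdot\frac{\beta_n+\pi_n}{qR_{n+1-N}} .
\]
In the present range, $\max_jP_n(j)=O(N^{-1/2})$, and $\beta_n$ is
bounded below by a positive constant by the Berry--Esseen theorem.
Since $\beta_{n+1}=\beta_n-qP_n(N)$ and
$\beta_n+\pi_n=1-P_n(N+1)-q^n$, the right side is at least
$(1-o(1))/(1-p^2)>1$. This completes the induction.

\emph{Step 4 (the rest of the ascent).}
By Stirling's formula, uniformly for $n\ge N/q$,
\begin{equation}\label{eq:stirling}
 \chi_N(n)\,q^{N/q}=\exp\bigl(Nh(n/N)+O(\log N)\bigr).
\end{equation}
Use \eqref{eq:size} and Lemma~\ref{lem:h} with $u=K/\sqrt N$. For
$N/q+K\sqrt N\le n\le\lambda N-K\sqrt N/r$ they give
\[
 \psi_N(n)g_{n-1}\ge\chi_N(n)g_{n-1}\ge e^{\sqrt N-O(\log N)}>1\ge f(n).
\]
So $g$ decreases strictly throughout this range as well.

\emph{Step 5 (the next peak).}
Let $n:=\lceil\lambda N+K\sqrt N/r\rceil$, and suppose that $g$ keeps
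decreasing up to $n-1$. Then \eqref{eq:Lo} gives
\[
 g_n-g_{n-1}\ge q^n\bigl(f(n)-(\psi_{N+1}(n)+1)\,g_{n-1}\bigr).
\]
Since $n\ge(N+1)/q$, the terms $\chi_j(n)$ increase with $j$ for
$j\le N+1$. Hence
\[
 \psi_{N+1}(n)\le(N+2)\chi_{N+1}(n)\le(2n/a)\chi_N(n).
\]
Isolation gives $1/r\le N$, so $n=O(N^3)$ by Lemma~\ref{lem:h}. That
lemma, \eqref{eq:size} and \eqref{eq:stirling} now yield
\[
 (\psi_{N+1}(n)+1)\,g_{n-1}\le e^{-\sqrt N+O(\log N)}
 <\frac{w_*}{N+2}\le f(n).
\]
Thus $g_n>g_{n-1}$.

Consequently the first $N'\ge N+t_0$ with $g_{N'+1}\ge g_{N'}$ is a
peak, and $|N'-\lambda N|\le K\sqrt N/r+1$. The size of
$w_N-w_{N'}=g_{N'}$ is given by \eqref{eq:size}. Finally,
$\underline g_{N'}=g_{N'}$ implies $J(N')\le N+1$, whereas
$rN'\ge(1+p_0^2)N-O(\sqrt N)$. So $N'$ is isolated.
\end{proof}

\subsection{A dichotomy and the rate of convergence}

\begin{theorem}\label{thm:dichotomy}
Let $p\in(0,\frac12)$.
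\begin{enumerate}[\rm(i)]
\item If there is an isolated peak $N\ge N_0(p)$, then $p$ obeys the
 ladder law with $N_1=N$.
\item There are infinitely many records $n_1<n_2<\cdots$. Either $p$
 obeys the ladder law, in which case $\limsup_i n_{i+1}/n_i=\lambda$,
 or $\limsup_i n_{i+1}/n_i\le1/r<\lambda$.
\item If $p$ obeys the ladder law, then
 $\limsup_n|w_n-W|^{1/n}=p+q^{1+1/q}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Iterate Proposition~\ref{prop:step}. Summing
$w_{N_l}-w_{N_{l+1}}$ over $l\ge k$ gives the second part of
\eqref{eq:growth}.

(ii) Suppose that no record exceeds $J$. Then there are infinitely many
$N$ with $w_N>w_m$ for all $J<m<N$. Since $\psi_J(n)\to0$,
Lemma~\ref{lem:basic}(ii) shows that every large such $N$ is a peak. It
is isolated because $J(N)\le J$. By Lemma~\ref{lem:gap} it is a record,
a contradiction.

Next suppose that $n_{i+1}\ge(1/r+\varepsilon)n_i$ for some
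$\varepsilon>0$ and infinitely many $i$. Take a large such $i$ and put
$N=n_{i+1}$. We have $w_m<w_N$ for $n_i<m<N$, since otherwise a
maximiser of $w$ on this range would be a record. So $N$ is a peak with
$J(N)\le n_i$. It is isolated, and (i) applies. Conversely, under the
ladder law the records from $N_1$ on are the $N_k$ and possibly some of
the $N_k+1$. The upper limit is then $\lambda$.

(iii) Put $\theta:=q^{1/q}$ and $\sigma:=p+q\theta$. From
$h(1/r)=\log(\theta/r)>0$ we get $r<\theta<1$, and so $q<\sigma<1$. For
large $k$, the peak $N=N_k$ is isolated by \eqref{eq:shape} and
\eqref{eq:growth}, so the estimates in the proof of
Proposition~\ref{prop:step} apply.

Let $N<n\le N_{k+1}$. We always have $w_n-w_{n-1}\ge-q^n$. If
$n\le N/q+1$, then $w_n-w_{n-1}\le g_{n-1}\le q^ne^{O(\sqrt N)}$.
Otherwise \eqref{eq:Lo} and \eqref{eq:size} give
\[
 w_n-w_{n-1}\le\bigl(\PP(T_n\le N+1)+q^n\bigr)\theta^Ne^{O(\sqrt N)}
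 \le\sigma^ne^{O(\sqrt N)},
\]
by Markov's inequality and $\mathbb E\,\theta^{T_n}=\sigma^n$. In the
other direction, $x:=1+a/\theta$ lies in $(1/q,1/r)$ and satisfies
$h(x)=x\log(\sigma/q)$. At $n=\lceil xN\rceil$, the estimates
\eqref{eq:U}, \eqref{eq:size} and \eqref{eq:stirling} give
\[
 w_n-w_{n-1}\ge q^n\bigl(\chi_N(n)g_{n-1}-1\bigr)
 =\sigma^ne^{O(\sqrt N)}.
\]
Hence $\limsup_n|w_n-w_{n-1}|^{1/n}=\sigma$. As $\sigma<1$, the same
holds for $|w_n-W|$.
\end{proof}

\section{Near the fair coin: small
\texorpdfstring{$\delta=\frac12-p$}{delta = 1/2 - p}}\label{sec:near}

\subsection{Shape of the whole sequence}

\begin{theorem}\label{thm:near}
There is $\delta_1>0$ such that every $p=\frac12-\delta$ with
$0<\delta\le\delta_1$ obeys the ladder law, with $m_k\le N_k+3$ for all
$k$ and with the initial segment
\begin{equation}\label{eq:initial}
 w_1>\dots>w_5<w_6<\dots<w_{N_1}<w_3,\qquad w_4<w_6 .
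\end{equation}
In particular, $N_1,N_2,\dots$ are the only peaks. As
$\delta\downarrow0$, with $\ell:=\log(1/\delta)$,
\begin{equation}\label{eq:N1}
 N_1=\frac1{4\delta}\Bigl(2\ell+3\log\ell+\log\frac{L-\frac{27}{16}}{24}
 +o(1)\Bigr),\qquad \lambda\sim\frac{\ell}{4\delta},
\end{equation}
and $N_k=N_1\lambda^{k-1}\bigl(1+O(N_1^{-1/2})\bigr)$ uniformly in $k$.
\end{theorem}

Up to the first peak, the maxima in \eqref{eq:bellman} collapse in the
pattern found at first order in \cite[Lemma~4.5]{Pf}. Accordingly,
define polynomials $\widehat w_n$ in $\delta$ by $\widehat w_n:=b_n$
for $n\le6$ and
\begin{equation}\label{eq:hat}
 \widehat w_n:=\sum_{j=0}^3P_n(j)\,b_j
 +\Bigl(1-q^n-\sum_{j=0}^3P_n(j)\Bigr)\widehat w_{n-1}\qquad(n\ge7).
\end{equation}
Let $n\ge7$. Directly from \eqref{eq:bellman}, we have
$w_m=\widehat w_m$ for all $m\le n$ provided that
\begin{equation}\label{eq:collapse}
 w_1>\dots>w_5<w_6<\dots<w_{n-1}<w_3,\qquad w_4<w_6 .
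\end{equation}

\begin{lemma}\label{lem:uniform}
On the complex disc $|\delta|\le\frac1{10}$ the polynomials
$\widehat w_n$ converge uniformly to a function $\widehat W$, which is
analytic in the interior. Moreover,
$\widehat w_n=\frac12-c_n\delta+O(\delta^2)$ uniformly in $n\ge1$.
\end{lemma}

\begin{proof}
On the disc we have $|p|,|q|\le\frac35$, so \eqref{eq:hat} gives
\[
 |\widehat w_n-\widehat w_{n-1}|
 =O\bigl(n^3(3/5)^n\bigr)\bigl(1+|\widehat w_{n-1}|\bigr).
\]
Uniform boundedness and uniform convergence follow. For fixed $n$ and
small $\delta>0$, condition \eqref{eq:collapse} holds by
\eqref{eq:first}--\eqref{eq:order}. So the first two Taylor
coefficients of $\widehat w_n$ are $\frac12$ and $-c_n$. Cauchy's
estimates bound the remainder uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $\delta>0$ be small, and let $c,c'$ denote absolute positive
constants. For $n\ge7$ put
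\[
 \Theta_n:=\frac{\widehat w_n-\widehat w_{n-1}}{q^n}
 =\sum_{j=0}^3\chi_j(n)\,(b_j-\widehat w_{n-1})-\widehat w_{n-1}.
\]
By Lemma~\ref{lem:uniform} and $c_{n-1}>L>c_3$, we have
$\widehat w_{n-1}\le\frac12$ and
\begin{equation}\label{eq:margin}
 b_j-\widehat w_{n-1}=(c_{n-1}-c_j)\delta+O(\delta^2)\ge c\delta
 \qquad(j=1,2,3),
\end{equation}
uniformly in $n\ge7$. Note also that $r\le4\delta$ and
$\log(1/a)=4\delta+O(\delta^3)$.

\emph{Step 1 ($n\le1/\delta$).}
Here $a^n\ge e^{-5}$, and
\[
 a^n(1-\widehat w_{n-1})-\widehat w_{n-1}\ge\tfrac12(a^n-1)\ge-2n\delta .
\]
So $\Theta_n\ge(c'n^3-2n)\delta$, which is positive once $n$ exceeds an
absolute constant. For the finitely many remaining $n\ge7$, positivity
follows from $c_n<c_{n-1}$.

\emph{Step 2 ($n\ge1/\delta$).}
Now the term $j=3$ dominates those with $j\le2$, and $c_{n-1}=L+o(1)$.
Uniformly in this range,
\begin{equation}\label{eq:Theta}
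 2\Theta_n=(1+o(1))\,\kappa(n)-1+o(1),\qquad
 \kappa(n):=\tfrac13(L-c_3)\,\delta n^3a^n .
\end{equation}
On $[1/\delta,\infty)$ the function $\kappa$ decreases to $0$ from a
value of order $\delta^{-2}$, and $\kappa(n+1)/\kappa(n)=1+O(\delta)$.
Let $N_1+1$ be the first $n\ge7$ with $\Theta_n\le0$. Then
$N_1\ge1/\delta$ and $\kappa(N_1)=1+o(1)$. For $u:=N_1\log(1/a)\ge4$,
this reads
\[
 u=3\log u+2\ell+\log\frac{L-c_3}{192}+o(1).
\]
Hence $u\sim2\ell$. Substituting this on the right gives the formula
for $N_1$.

\emph{Step 3 (the ladder).}
By \eqref{eq:margin}, the choice of $N_1$ and induction, condition
\eqref{eq:collapse} holds for $7\le n\le N_1+1$. So $w_n=\widehat w_n$
for $n\le N_1+1$. This proves \eqref{eq:initial} and shows that $N_1$
is a peak with $J(N_1)=3$. Since $rN_1\sim2\ell\to\infty$, it is
isolated and exceeds $N_0(\frac25)$ for small $\delta$.

Iterating Proposition~\ref{prop:step} with $p_0=\frac25$ gives the
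ladder law and $m_k\le N_k+3$. Because $r\lambda\ge1$, it also gives
$N_{k+1}=\lambda N_k(1+O(N_k^{-1/2}))$ with an absolute constant. In
particular $N_{k+1}\ge2N_k$, and multiplying these relations proves the
formula for $N_k$. Finally, $h(\lambda)=0$ gives
$(\lambda-1)\log(1/a)=\log\lambda+O(1)$. Together with
$1/r\le\lambda\le4/r^2$, this yields first $\lambda\asymp\ell/\delta$
and then $\lambda\sim\ell/(4\delta)$.
\end{proof}

\subsection{The optimal strategy}

Apart from a few positions, the player should round the number of tails
up to the next rung of the ladder, as far as the rules allow.

\begin{corollary}\label{cor:strategy}
Let $0<\delta\le\delta_1$, and suppose that $j$ of $n$ coins show
tails, where $1\le j<n$. Let $j^+$ be the least element of
$\{1,2,3,N_1,N_2,\dots\}$ that is at least $j$. It is optimal to keep
\[
 m^*:=\min(j^+,\,n-1)
\]
coins, except possibly when $(n,j)=(6,4)$ or $j\in\{N_k+1,N_k+2\}$ for
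some $k$. In those cases the better of $j$ and $m^*$ is optimal.
\end{corollary}

\begin{proof}
By \eqref{eq:shape} and \eqref{eq:initial}, $j^+$ is a record, so we
need only maximise $w$ over $\{j,\dots,m^*\}$. There $w$ first falls
and then rises, with either part possibly absent, so an endpoint is
optimal. If $j\ne4$ and $j\notin\{N_k+1,N_k+2\}$ for all $k$, the
falling part is absent. For $j=4$, use $w_4<w_6$.
\end{proof}

\subsection{Range of validity of the perturbation expansion}

\begin{corollary}[Expansion to all orders]\label{cor:expansion}
For all sufficiently small $\delta>0$,
\[
 0\le w_n-\widehat w_n\le\delta^{1/(3\delta)}\quad\text{for all }n,
 \qquad 0<W-\widehat W\le\delta^{1/(3\delta)} .
\]
In particular, \eqref{eq:first} holds uniformly in $n\ge1$, and
$W=\frac12-L\delta+O(\delta^2)$. The asymptotic series of $W$ as
$\delta\downarrow0$ converges near $0$, but its sum $\widehat W$
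differs from $W$ for all small $\delta>0$.
\end{corollary}

\begin{proof}
Put $d_n:=w_n-\widehat w_n$, which vanishes for $n\le N_1+1$. For
$n>N_1$ we have $|w_n-w_{N_1}|\le q^{N_1+1}/p$, by
Lemma~\ref{lem:basic}(i) and because $N_1$ is a record. For these $n$,
\eqref{eq:Theta} gives $\Theta_n=O(1)$, so
$\widehat w_n-\widehat w_{N_1}=O(q^{N_1})$ as well. The upper bounds
follow from \eqref{eq:N1} and $\frac12\log2>\frac13$.

Comparing \eqref{eq:bellman} with \eqref{eq:hat} gives
$d_n\ge\PP(3<T_n<n)\,d_{n-1}\ge0$ for $n\ge7$, and the infinite product
of these probabilities is positive. Since $\Theta_n\to-\widehat W<0$,
the sequence $(\widehat w_n)$ is eventually decreasing, whereas $(w_n)$
is not. So some $d_n$ is positive, and hence $W>\widehat W$. The rest
follows from Lemma~\ref{lem:uniform}.
\end{proof}

For $n\ge5$, let $\delta_0(n)$ be the supremum of those $d\le\frac12$
such that $w_n<w_{n+1}$ for all $\delta\in(0,d)$. This is the threshold
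discussed in \cite[Section~6]{Pf}.

\begin{corollary}\label{cor:threshold}
As $n\to\infty$, $\displaystyle\delta_0(n)\sim\frac{\log n}{2n}$.
\end{corollary}

\begin{proof}
The condition $N_1(\delta)\le n$ means that $w_{m+1}\le w_m$ for some
$5\le m\le n$. Each $w_m$ is continuous in $\delta$, so this condition
defines a closed subset of $(0,\delta_1]$. The subset is bounded away
from $0$ by \eqref{eq:N1}, and it contains any given
$\delta\in(0,\delta_1]$ once $n$ is large. Its minimum $\delta^*$
therefore exists for large $n$ and tends to $0$.

For $\delta<\delta^*$ we have $w_5<\dots<w_{n+1}$, so
$w_5\le\dots\le w_{n+1}$ at $\delta^*$. Since $w_{N_1+2}<w_{N_1}$, this
forces $N_1(\delta^*)=n$. Thus $\delta_0(n)=\delta^*$, and inverting
\eqref{eq:N1} gives the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{(a) Why the first-order expansion sees no local maximum.}
The maxima are present for every $\delta>0$, but the first one moves to
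infinity as $\delta\downarrow0$. At $p=0.49$ the main terms of
\eqref{eq:N1} give about $160$, far beyond the range $n\le20$ tabulated
in~\cite{Pf}. This figure is only indicative, since we have not
computed a value for $\delta_1$.

\emph{(b) What remains open.}
Theorem~\ref{thm:all} and the dichotomy of
Theorem~\ref{thm:dichotomy} hold for all $p<\frac12$, but we have
proved the ladder law unconditionally only near $\frac12$. We do not
know whether the second alternative of
Theorem~\ref{thm:dichotomy}(ii) ever occurs. To exclude it for a given
$p$, it is enough to exhibit one isolated peak beyond $N_0(p)$. All our
results concern the all-heads objective; we have not treated the
corresponding questions for van~Doorn's $v_{n,p}$.

\begin{thebibliography}{9}

\bibitem{Br}
Breitner, J. (2016). When to reroll a six. Blog post,
\url{https://www.joachim-breitner.de/blog/700-When_to_reroll_a_six}.

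\bibitem{GH}
Gr\"ubel, R., Hitczenko, P. (2009). Gaps in discrete random samples.
\emph{J. Appl. Probab.} 46: 1038--1051.

\bibitem{HK}
Hitczenko, P., Knopfmacher, A. (2005). Gap-free compositions and
gap-free samples of geometric random variables. \emph{Discrete Math.}
294(3): 225--239.

\bibitem{JS}
Jacquet, P., Szpankowski, W. (1998). Analytical depoissonization and
its applications. \emph{Theoret. Comput. Sci.} 201: 1--62.

\bibitem{Pf}
Pfaffelhuber, P. (2026). Optimal strategies in the all-heads coin game.
arXiv:2604.22991.

\bibitem{vD}
van Doorn, W. (2024). On maximizing the number of heads when you need
to set aside at least one coin every round. arXiv:2406.14700.

\end{thebibliography}

\end{document}
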